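# Storage Capacity in Higher-Order Neural Networks: A Short Proof for the Outer-Product Algorithm

Claude

*Autonomous unpublished manuscript*

Venkatesh and Baldi (1991) proved that the outer-product algorithm of degree $d$ stores of the order of $n^d/\log n$ random memories in a network of $n$ neurons, even when the neurons operate with a margin that cancels the mean of the noise. We give a short, self-contained proof of their theorem, with larger constants and an error bound valid for every $n$. The proof consists in checking that the noise terms, as they stand, satisfy Bernstein's moment condition. It needs no truncation, no normal approximation, no evaluation of the mean, and no division into cases according to the degree. Zero-diagonal networks and one-step error correction are handled by the same estimate.

## 1. INTRODUCTION

### 1.1. *Overview*

When an outer-product network of degree $d$ is presented with one of its memories, each neuron receives a signal of size $n^d$, together with one noise term for every other memory. Up to sign, a noise term is $S^d$, where the *overlap* $S$ is a sum of $n$ independent random signs. The capacity of the network is therefore governed by large deviations of sums of such terms.

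For $d\ge3$ the $d$th power of the absolute value of a Gaussian variable has no exponential moments, and earlier proofs accordingly treat large and small overlaps separately. We show that this is unnecessary. Since $|S|\le n$, surplus powers of $S$ in a moment of the noise can be replaced by powers of $n$. The moments then grow slowly enough for the moment generating function to be bounded by a geometric series. The outcome is the following.

*For all $n$, $m$, and $d$, in a network of degree $d$ storing $m$ random memories, a given memory component fails to be stable with probability at most*

$$2\exp\left\{-\frac{n^d}{2\,[\,(2d-1)!!\,m+\sqrt d\,n^{d-1/2}\,]}\right\}.$$

The main theorem of Venkatesh and Baldi (1991, Theorem 3.1) follows from this by a union bound.

*Notation.* We write $\mathbb B=\{-1,1\}$ and $[n]=\{1,\dots,n\}$. A *random sign* is uniformly distributed on $\mathbb B$. Logarithms are natural, and asymptotic statements refer to $n\to\infty$ with $d$ fixed. The number of ways to divide $2p$ objects into pairs is

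$$\lambda_p=(2p-1)!!=1\cdot3\cdots(2p-1)=\frac{(2p)!}{p!\,2^p}.$$

*Organization.* The rest of this section contains the definitions. Section 2 describes the algorithm and earlier work, and Section 3 states the theorem. Its proof occupies Section 4 and uses one classical inequality, which is proved in the Appendix. Sections 5 and 6 give the zero-diagonal and dynamic extensions, which the main theorem does not need.

### 1.2. *Higher-Order Neural Networks*

For $\mathbf u\in\mathbb B^n$ and $I=(i_1,\dots,i_d)\in[n]^d$, put $u_I=u_{i_1}\cdots u_{i_d}$.

**DEFINITION 1.1.** A *network of degree $d$* consists of real weights $w_{(i,I)}$, for $i\in[n]$ and $I\in[n]^d$, and a *margin* $\mathcal B\ge0$. In state $\mathbf u$, neuron $i$ receives the input

$$h_i(\mathbf u)=\sum_{I\in[n]^d}w_{(i,I)}u_I. \tag{1}$$

An update keeps $u_i$ if $u_ih_i(\mathbf u)>\mathcal B$ and reverses it otherwise. A *synchronous step* updates all neurons at once. The state $\mathbf u$ is *$\mathcal B$-stable* if $u_ih_i(\mathbf u)>\mathcal B$ for every $i$.

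This is an equivalent form of the evolution rule of Venkatesh and Baldi. In a *zero-diagonal* network the sum (1) is restricted to the $\binom{n-1}{d}$ strictly increasing tuples $I$ that do not contain $i$.

### 1.3. *Memory Storage Capacity*

The *memories* are vectors $\mathbf u^1,\dots,\mathbf u^m\in\mathbb B^n$ whose $mn$ components are independent random signs. An algorithm chooses the weights as a function of the memories.

**DEFINITION 1.2.** A sequence $C_n$ is a *lower capacity* for an algorithm if, for each $\delta>0$ and $m\le(1-\delta)C_n$, all the memories are stable with probability tending to one. It is a *weak lower capacity* if, in the same range, the expected number of stable memories is $m(1-o(1))$.

## 2. THE OUTER-PRODUCT ALGORITHM

### 2.1. *The Classical Hebb Rule*

For $d=1$ the algorithm takes $w_{ij}=\sum_\nu u_i^\nu u_j^\nu$ (cf. Hopfield, 1982). McEliece *et al.* (1987) obtained the capacity $n/(4\log n)$ and the weak capacity $n/(2\log n)$; see also Bovier (1999) for upper bounds. In this case the centered noise is itself a sum of independent random signs, and an exponential bound is immediate.

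### 2.2. *Outer-Products of Higher Degree*

The outer-product algorithm of degree $d$ takes

$$w_{(i,I)}=\sum_{\nu=1}^m u_i^\nu u_I^\nu,\qquad\text{so that}\qquad h_i(\mathbf u)=\sum_{\nu=1}^m u_i^\nu\Bigl(\sum_{j=1}^n u_j^\nu u_j\Bigr)^d. \tag{2}$$

Venkatesh and Baldi (1991) analyzed it by extending a truncation argument of Newman (1988) to asymmetric variables. Their proof also uses an exact enumeration of the mean of the noise, a local limit theorem, and a bound on fractional exponential moments.

The closest earlier work, and the simplest earlier proof we know of, is that of Demircigil *et al.* (2017, Theorem 1.2 of the arXiv version). At margin zero they obtain the weak lower capacity $n^d/(2\lambda_d\log n)$, the value predicted by Krotov and Hopfield (2016). They apply the exponential Chebyshev inequality, majorize the generating function by a hyperbolic cosine, and split its expectation at $|S|=\sqrt n(\log n)^\beta$. The outer part is controlled by $|S|\le n$ and a binomial tail bound. The inner part is controlled by a Taylor expansion, Gaussian moment bounds, and a remainder estimate.

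Chaudhry *et al.* (2023) adapt that proof to the storage of sequences, where the value $n^d/(2(d+1)\lambda_d\log n)$ also appears. Gayrard (2025) uses truncation to treat mixtures of memories, and Bao *et al.* (2022) study one-step recall from noisy probes.

The constants below are thus known from work at margin zero, and our contribution is the proof. We share with Demircigil *et al.* the exponential Chebyshev inequality, the Gaussian moment bound, and the use of $|S|\le n$. We apply the last of these inside each moment, which makes their remaining steps unnecessary and retains the margin. For related estimates of a generating function, that of the Hamiltonian, see Bovier and Niederhauser (2001).

## 3. FIXED POINTS AND STATIC CAPACITY

### 3.1. *The Main Result*

Fix $i\in[n]$ and $\alpha\in[m]$, and put $\xi_j^\nu=u_j^\alpha u_j^\nu$. By Eq. (2),

$$u_i^\alpha h_i(\mathbf u^\alpha)=n^d+\sum_{\nu\ne\alpha}Y_\nu,\qquad Y_\nu=\xi_i^\nu\Bigl(\sum_{j=1}^n\xi_j^\nu\Bigr)^d. \tag{3}$$

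Whatever the value of $\mathbf u^\alpha$, the $\xi_j^\nu$ with $\nu\ne\alpha$ are independent random signs. The noise terms $Y_\nu$ are therefore independent copies of

$$Y=\xi_iS^d,\qquad S=\xi_1+\dots+\xi_n,$$

where $\xi_1,\dots,\xi_n$ are independent random signs. Let $\mu_n=\mathbf E\,Y$. This does not depend on $i$, and it is nonnegative because every monomial in the $\xi_j$ has mean 0 or 1.

**THEOREM 3.1.** *Fix $d\ge1$ and $0<\delta<1$, and let the weights be given by Eq.* (2). *The following hold for all sufficiently large $n$.*

1. *If*
$$m\le\frac{(1-\delta)\,n^d}{2(d+1)\lambda_d\log n},$$
*then all the memories are $m\mu_n$-stable with probability at least $1-2n^{-(d+1)\delta}$.*

2. *If*
$$m\le\frac{(1-\delta)\,n^d}{2\lambda_d\log n},$$
*then the expected number of $m\mu_n$-stable memories is at least $m(1-2n^{-\delta})$.*

*In particular, at margin $m\mu_n$ the sequence $n^d/(2(d+1)\lambda_d\log n)$ is a lower capacity, and $n^d/(2\lambda_d\log n)$ is a weak lower capacity.*

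**COROLLARY 3.2** (Venkatesh and Baldi, 1991, Theorem 3.1). *Fix $d\ge1$, $\varepsilon>0$, and $0<\varpi<1$.*

1. *If*
$$m=\frac{(1-\varpi)\,n^d}{2(2d+1)\lambda_d\log n}\,[1+o(1)],$$
*then for large $n$ all the memories are $m\mu_n$-stable with probability at least $1-\varepsilon$.*

2. *If*
$$m=\frac{(1-\varpi)\,n^d}{2(d+1)\lambda_d\log n}\,[1+o(1)],$$
*then for large $n$ the expected number of $m\mu_n$-stable memories is at least $m(1-\varepsilon)$.*

*Remarks.* The original statement prescribes particular $o(1)$ terms, of order $\log\log n/\log n$. Here they are arbitrary. Theorem 3.1 improves its two leading constants by the factors $(2d+1)/(d+1)$ and $d+1$.

The margin is a substantial part of the assertion. For odd $d$, symmetry and Jensen's inequality give $\mu_n=n^{-1}\mathbf E\,S^{d+1}\ge n^{(d-1)/2}$. For odd $d\ge3$ and $m$ of order $n^d/\log n$, the margin thus far exceeds the signal $n^d$, and the theorem does not follow from stability at margin zero.

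### 3.2. *Outline of the Proof*

Let $\mathcal E_n^{i,\alpha}$ be the event $\{u_i^\alpha h_i(\mathbf u^\alpha)\le m\mu_n\}$ that component $i$ of memory $\alpha$ is unstable. We bound the absolute moments of $Y$, deduce a bound on $\mathbf P\{\mathcal E_n^{i,\alpha}\}$ from Bernstein's inequality, and sum over components. Since $|Y|=|S|^d$, neither the parity of $d$ nor the dependence between $\xi_i$ and $S$ plays any part.

## 4. INTERACTIONS OF ARBITRARY ORDER

Set

$$v=\lambda_dn^d,\qquad b=\sqrt d\;n^{d-1/2}.$$

**LEMMA 4.1.** *For every integer $k\ge0$,*

$$\mathbf E\,|Y|^{k+2}\le\tfrac12(k+2)!\;v\,b^k. \tag{4}$$

*Proof.* We start from the classical Khintchine bound $\mathbf E\,S^{2p}\le\lambda_pn^p$. To see it, note that $\mathbf E\,S^{2p}$ counts the sequences in $[n]^{2p}$ in which each value occurs an even number of times. Every such sequence is constant on the pairs of some pairing of its $2p$ positions, and each of the $\lambda_p$ pairings accounts for $n^p$ sequences.

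Using first $|S|\le n$ and then this bound, we obtain

$$\begin{aligned}
\mathbf E\,Y^{2k+2}=\mathbf E\,S^{2d(k+1)}&\le n^{2(d-1)k}\,\mathbf E\,S^{2(d+k)}\\
&\le v\,n^{(2d-1)k}\prod_{l=1}^k(2d+2l-1)\le v\,\bigl[\tfrac12(k+2)!\,b^k\bigr]^2,
\end{aligned} \tag{5}$$

where the last step uses $2d+2l-1\le d(l+2)^2$. In particular $\mathbf E\,Y^2\le v$. The Cauchy–Schwarz inequality $(\mathbf E|Y|^{k+2})^2\le\mathbf E\,Y^2\cdot\mathbf E\,Y^{2k+2}$ now gives (4). ∎

*Proof of Theorem* 3.1. By Eq. (3), $\mathcal E_n^{i,\alpha}$ is the event $\sum_{\nu\ne\alpha}Y_\nu\le m\mu_n-n^d$. Inequality (4) is the hypothesis of Lemma A.1, which with $t=n^d$ gives

$$\mathbf P\{\mathcal E_n^{i,\alpha}\}\le2\exp\left\{-\frac{n^d}{2(\lambda_dm+b)}\right\}\qquad\text{for all }n,m,d\ge1. \tag{6}$$

Put $\kappa=d+1$ in part 1 and $\kappa=1$ in part 2, so that $2\lambda_dm\le(1-\delta)n^d/(\kappa\log n)$. Since $b=o(n^d/\log n)$ and $1-\delta<1/(1+\delta)$, for large $n$ we have

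$$\mathbf P\{\mathcal E_n^{i,\alpha}\}\le2n^{-(1+\delta)\kappa}.$$

For part 1, sum over the $nm\le n^{d+1}$ pairs $(i,\alpha)$. For part 2, sum over the $n$ values of $i$: each memory is unstable with probability at most $2n^{-\delta}$, and linearity of expectation completes the proof. ∎

*Proof of Corollary* 3.2. As $(d+1)/(2d+1)\le\frac23$ and $1/(d+1)\le\frac12$, each choice of $m$ eventually satisfies the corresponding hypothesis of Theorem 3.1 with $\delta=\frac14$. ∎

## 5. ZERO-DIAGONAL NETWORKS

Deleting the diagonal terms can only decrease the even moments of the noise, so inequality (5) may be used again.

**THEOREM 5.1.** *Theorem* 3.1 *holds for the zero-diagonal network, with margin zero and with $d!$ in place of $\lambda_d$.*

*Proof.* Let $n>d$. In Eq. (3) the signal becomes $\hat v=\binom{n-1}{d}$, and the noise terms become independent copies of $\hat Y=\xi_i\sum_I\xi_I$, where $I$ runs over the increasing tuples that avoid $i$. The monomials $\xi_i\xi_I$ are orthonormal and have mean zero. Hence $\mathbf E\,\hat Y=0$ and $\mathbf E\,\hat Y^2=\hat v\le v$.

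The terms in the expansion of $\hat Y^{2k+2}$ form a subcollection of those in the expansion of $Y^{2k+2}$, and each has mean 0 or 1. Thus $\mathbf E\,\hat Y^{2k+2}\le\mathbf E\,Y^{2k+2}$. Put $\hat b=b\sqrt{v/\hat v}$. By (5) and the Cauchy–Schwarz inequality, for $k\ge1$,

$$\mathbf E\,|\hat Y|^{k+2}\le\tfrac12(k+2)!\,\sqrt{\hat vv}\;b^k\le\tfrac12(k+2)!\;\hat v\,\hat b^k.$$

For $k=0$ the two outer expressions are equal. Lemma A.1 with $t=\hat v$ therefore bounds the probability that a given component is unstable by

$$2\exp\left\{-\frac{\hat v}{2(m+\hat b)}\right\}.$$

Since $\hat v\sim n^d/d!$ and $\hat b=O(n^{d-1/2})$, the proof ends as in Section 4. ∎

This contains Theorem 6.1 of Venkatesh and Baldi (1991).

## 6. ATTRACTORS AND DYNAMIC CAPACITY

Fix $0\le\rho<\frac12$. For each memory, form a *probe* by reversing at most $\rho n$ of its components, at positions chosen independently of the memories. A uniformly distributed point of the Hamming ball of radius $\rho n$ about the memory is an example. Call the memory *recalled* if one synchronous step maps its probe to it.

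**THEOREM 6.1.** *Theorems* 3.1 *and* 5.1 *remain true, at their respective margins $m\mu_n$ and zero, if "stable" is replaced by "recalled" and the bounds on $m$ are multiplied by $(1-2\rho)^{2d}$.*

*Proof.* Condition on $\mathbf u^\alpha$ and its probe $\mathbf u$. By Eq. (2),

$$u_ih_i(\mathbf u)=u_iu_i^\alpha A+\sum_{\nu\ne\alpha}Y_\nu,\qquad A=\Bigl(\sum_ju_ju_j^\alpha\Bigr)^d.$$

The $Y_\nu$ are now formed from the signs $u_ju_j^\nu$, and they are again independent copies of $Y$. Moreover $A\ge t$, where $t=(1-2\rho)^dn^d$.

A correct component is reversed only if $\sum Y_\nu\le m\mu_n-t$. An incorrect component is kept only if $\sum Y_\nu>m\mu_n+t$. Apply Lemma A.1 to $Y$ in the first case and to $-Y$ in the second. As $t\le n^d$, component $i$ is wrong after the step with probability at most

$$2\exp\left\{-\frac{(1-2\rho)^{2d}\,n^d}{2(\lambda_dm+b)}\right\}.$$

In the zero-diagonal network $A$ is replaced by $\hat A=\sum_Iu_Iu_I^\alpha$, summed over the increasing tuples that avoid $i$. Only $O(n^{d-1})$ tuples of $[n]^d$ contain $i$ or a repeated index, so $d!\,\hat A=A+O(n^{d-1})$ uniformly in the probe. The same argument then applies with $\hat Y$, $\hat v$, $\hat b$, and some $t\sim(1-2\rho)^d\hat v$. For both networks the union bounds of Section 4 finish the proof. ∎

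*Remark.* The corresponding results of Venkatesh and Baldi (1991) are their Theorems 7.1 and 7.4. In the first of these, $\mu_n$ is redefined as a mean involving the probe. Both means vanish for even $d$. For odd $d$ our statement concerns the margin of Section 3, so that a single network serves for storage and for recall.

## 7. CONCLUSIONS

The lower capacities of the outer-product algorithm, static and dynamic, with or without diagonal terms, all follow from the moment estimate (5) and Bernstein's inequality. The heavy tail of the noise contributes only the term $b$ in (6), which is negligible when $m$ is of order $n^d/\log n$. Like the theorem it reproves, the argument gives lower capacities only. Matching upper capacities would require a lower bound on the error probability and control of the dependence between errors.

## APPENDIX A: LARGE DEVIATIONS

The following is Bernstein's inequality with its standard proof (cf. Boucheron *et al.*, 2013, Theorem 2.10). The factor 2 allows a sum of $m-1$ terms to be compared with $m$ times their mean.

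**LEMMA A.1.** *Let $Y_1,\dots,Y_{m-1}$ be independent copies of a bounded random variable $Y$ with mean $\mu$. Suppose that $v,b>0$ and that $\mathbf E|Y|^{k+2}\le\frac12(k+2)!\,vb^k$ for all integers $k\ge0$. Then, for every $t>0$,*

$$\mathbf P\Bigl\{\sum_{\nu=1}^{m-1}Y_\nu\le m\mu-t\Bigr\}\le2\exp\left\{-\frac{t^2}{2(mv+bt)}\right\}.$$

*Proof.* Put $r=t/(mv+bt)$, so that $rb<1$, and let $\psi=vr^2/(2(1-rb))$. Then $m\psi=rt/2$. Expanding the exponential gives

$$\mathbf E\,e^{-rY}\le1-r\mu+\frac{vr^2}{2}\sum_{k\ge0}(rb)^k=1-r\mu+\psi\le e^{-r\mu+\psi}.$$

Also $r\mu\le\frac12(1+r^2\mu^2)\le\frac12+\psi$, because $\mu^2\le\mathbf E\,Y^2\le v$. By Markov's inequality and independence, the probability in question is at most

$$e^{r(m\mu-t)}\bigl(\mathbf E\,e^{-rY}\bigr)^{m-1}\le e^{-rt+r\mu+(m-1)\psi}\le e^{1/2-rt+m\psi}\le2e^{-rt/2}.\qquad∎$$

## REFERENCES

BAO, H., ZHANG, R., AND MAO, Y. (2022), The capacity of the dense associative memory networks, *Neurocomputing* **469**, 198–208.

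BOUCHERON, S., LUGOSI, G., AND MASSART, P. (2013), "Concentration Inequalities: A Nonasymptotic Theory of Independence," Oxford Univ. Press, Oxford.

BOVIER, A. (1999), Sharp upper bounds on perfect retrieval in the Hopfield model, *J. Appl. Probab.* **36**, 941–950.

BOVIER, A., AND NIEDERHAUSER, B. (2001), The spin-glass phase-transition in the Hopfield model with $p$-spin interactions, *Adv. Theor. Math. Phys.* **5**, 1001–1046.

CHAUDHRY, H. T., ZAVATONE-VETH, J. A., KROTOV, D., AND PEHLEVAN, C. (2023), Long sequence Hopfield memory, *in* "Advances in Neural Information Processing Systems 36"; arXiv:2306.04532.

DEMIRCIGIL, M., HEUSEL, J., LÖWE, M., UPGANG, S., AND VERMET, F. (2017), On a model of associative memory with huge storage capacity, *J. Statist. Phys.* **168**, 288–299; arXiv:1702.01929.

GAYRARD, V. (2025), Mixed memories in Hopfield networks, arXiv:2504.04879.

HOPFIELD, J. J. (1982), Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* **79**, 2554–2558.

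KROTOV, D., AND HOPFIELD, J. J. (2016), Dense associative memory for pattern recognition, *in* "Advances in Neural Information Processing Systems 29," pp. 1172–1180.

MCELIECE, R. J., POSNER, E. C., RODEMICH, E. R., AND VENKATESH, S. S. (1987), The capacity of the Hopfield associative memory, *IEEE Trans. Inform. Theory* **33**, 461–482.

NEWMAN, C. M. (1988), Memory capacity in neural network models: Rigorous lower bounds, *Neural Networks* **1**, 223–238.

VENKATESH, S. S., AND BALDI, P. (1991), Programmed interactions in higher-order neural networks: The outer-product algorithm, *J. Complexity* **7**, 443–479.
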